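# The lifting dimension of the molecular conformation problem with landmark distances

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the quartic potential that fits a molecule of $K$ atoms in $\mathbb R^\ell$ to the exact distances from its first $M$ atoms to all the others, when the unknown positions range over $\mathbb R^k$ with $k\ge\ell\ge2$. For $\max\{7,\ell+1\}\le M<K$, we prove that the potential is free of nonglobal local minimizers for every molecule if and only if $k\ge K-M+\ell$. For molecules in general position, $k\ge M+\ell-1$ is also sufficient. For $\ell\ge3$ and large $M$, we construct open sets of molecules showing that the dimension needed for almost every molecule is $\min\{M,K-M\}+O(\ell)$.

**Keywords** Molecular conformation problem · Squared stress · Spurious local minimizers · Dimension lifting

**Mathematics Subject Classifications (2020)** 90C26 · 90C46 · 51K05

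## 1 Introduction

We are concerned with the problem

$$\min_{z_1,\dots,z_K\in\mathbb R^k}E(Z),\qquad E(Z)=\sum_{j=1}^{M}\sum_{i=j+1}^{K}\left(\|z_i-z_j\|^2-\|p_i-p_j\|^2\right)^2, \tag{1}$$

where $p_1,\dots,p_K\in\mathbb R^\ell$ are the atoms of a *molecule* and $1\le M<K$. We call the first $M$ atoms *landmarks* and the other $N=K-M$ atoms *followers*. Only the distances between followers are unknown.

La Cruz and Noguera [6] use (1), with $k=\ell=2$ and $M=\lceil0.6K\rceil$, to test a gradient method whose genetic stage is meant to escape local minimizers. In their Table 6, the Barzilai–Borwein method without that stage also reaches average values below $10^{-11}$. This raises the question of when (1) needs a global search at all.

A stationary point with positive semidefinite Hessian is a *second-order point*. It is *spurious* if $E>0$ there, and $E$ is *benign* if it has no spurious point. A common way to remove spurious points is to take $k>\ell$, as in the Burer–Monteiro approach [1]. We ask how large $k$ must be, as a function of the number of landmarks.

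The answer is known for $M=K-1$, when all distances are given. Song et al. [8] and Criscitiello et al. [3] find nonglobal local minimizers for $k=\ell$. The potential is benign for $k\gtrsim\ell+\sqrt{\ell K}$ [3], for $k\ge2\ell+2$ [2], and finally, by a theorem of Yan and Zhao [9], for $k\ge\ell+1$.

Less is known when distances are missing. Criscitiello [2] reports two results from his earlier work. The value $k=\ell+1$ can fail when a single distance is missing. When $r$ distances are missing, $k\gtrsim(1+r^3)(\ell+\log K)$ suffices with high probability for isotropic random molecules. For a different problem, the Max-Cut relaxation, spurious minimizers at a rank linear in the size are constructed in [7].

We prove the following for $\ell\ge2$.

- If $M\ge\max\{7,\ell+1\}$, the exact threshold over all molecules is $k=K-M+\ell$ (Theorem 2.2). Each additional follower costs one dimension.
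- If no hyperplane contains more than $\ell$ followers, $k\ge M+\ell-1$ also suffices (Theorem 2.3).
- If $\ell\ge3$ and $M\ge C$, where $C$ is an absolute constant, then for each $k$ with $\ell\le k<\min\{M,K-M-C\}$ an open set of molecules has nonglobal local minimizers that are strict up to rigid motions (Theorem 3.1).

The sufficiency in the first statement comes from a bound valid for every pattern of exact distances (Theorem 2.1). In particular, with $r$ distances missing, $k\ge\ell+1+r$ suffices for every molecule.

Section 2 contains the sufficient conditions and the exact threshold. Section 3 constructs the open sets from a planar example, which is built in Appendix A. Section 4 discusses what remains open.

## 2 The lifted conformation problem

Section 2.1 collects the optimality conditions. Section 2.2 treats arbitrary molecules, and Sect. 2.3 treats molecules in general position.

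### 2.1 Optimality conditions

Let $Z$ and $P$ have rows $z_i^T$ and $p_i^T$, and let $Z_L$ and $P_L$ consist of their first $M$ rows. Matrix norms and inner products are those of Frobenius.

It is useful to allow any graph on $\{1,\dots,K\}$ and any real data $\delta_{ij}$ on its edges. Put $r_{ij}=\|z_i-z_j\|^2-\delta_{ij}$ on edges, $r_{ij}=0$ otherwise, and $E=\sum_{i<j}r_{ij}^2$. The data are *exact* if $\delta_{ij}=\|p_i-p_j\|^2$. The *stress matrix* $S$ is given by

$$S_{ij}=-r_{ij}\quad(i\ne j),\qquad S_{ii}=\sigma_i=\sum_jr_{ij}.$$

Then $S\mathbf 1=0$, $\nabla E=4SZ$, and

$$\tfrac14\nabla^2E[V,V]=\langle S,VV^T\rangle+2\sum_{\text{edges }ij}\left((z_i-z_j)^T(v_i-v_j)\right)^2. \tag{2}$$

**Remark 1** The following facts are standard; see [3,5,9].

(i) With exact data, $E=\langle S,ZZ^T-PP^T\rangle$. Hence $E=-\langle S,PP^T\rangle$ at a stationary point, and $S\not\succeq0$ at a spurious point.

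(ii) If the atoms of a second-order point lie in a hyperplane with normal $v$, then $V=\phi v^T$ in (2) gives $S\succeq0$. So with exact data a spurious point affinely spans $\mathbb R^k$.

(iii) At a second-order point, each diagonal block $H_i=\sigma_iI+2\sum_{j\sim i}(z_i-z_j)(z_i-z_j)^T$ of (2) is positive semidefinite. If $v^TH_iv=0$, the displacement of atom $i$ alone by $v$ lies in the kernel of the Hessian. Therefore

$$r_{ij}v+2\left((z_i-z_j)^Tv\right)(z_i-z_j)=0\quad\text{for every neighbor } j\text{ of }i. \tag{3}$$

### 2.2 The exact threshold

We need two propositions. The first adapts the argument of Yan and Zhao [9] to data that need not be Euclidean. The decomposition (4) and the use of (3) come from their proof.

**Proposition 2.1** *Let the graph be complete, let the data be arbitrary with $\delta_{ii}=0$, and let $k\ge2$. If some second-order point in $\mathbb R^k$ has $S\not\succeq0$, then $Q(\phi)=-\sum_{i,j}\delta_{ij}\phi_i\phi_j$ is positive definite on a $k$-dimensional subspace of $\mathbf 1^\perp$.*

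*Proof* Center $Z$ and put $A=Z^TZ$. By Remark 1(ii), its eigenvalues satisfy $0<a_1\le\dots\le a_k$. Let $-s<0$ be the least eigenvalue of $S$, with unit eigenvector $\psi$. Then $\psi$ is orthogonal to $\mathbf 1$ and to the columns of $Z$.

Put $t=-\min_i\sigma_i$. Evaluating the form $S$ at $e_i-\mathbf 1/K$ gives $t<s$. Since $H_i=\sigma_iI+2A+2Kz_iz_i^T\succeq0$, we also have $t\le2a_2$.

For $\phi\perp\mathbf 1$, expanding the squared distances gives $\phi^TS\phi=\sum_i\sigma_i\phi_i^2+2\|Z^T\phi\|^2-Q(\phi)$. Thus, for $\phi=Zw+\lambda\psi$,

$$Q(\phi)=\sum_i(\sigma_i+t)\phi_i^2+w^TA(2A-tI)w+(s-t)\lambda^2. \tag{4}$$

Let $W$ be spanned by the eigenvectors of $A$ with eigenvalue at least $t/2$. For $w\in W$, (4) is nonnegative. It vanishes exactly when $\lambda=0$ and $w$ belongs to

$$W_0=\{w:\ 2Aw=tw,\ \text{ and } z_i^Tw=0\text{ whenever }\sigma_i\ne-t\}.$$

So it suffices to show that $\dim W-\dim W_0\ge k-1$.

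Suppose $t>2a_1$, so that $\dim W=k-1$. If $0\ne w\in W_0$, choose $i$ with $z_i^Tw\ne0$; then $\sigma_i=-t$. Add a multiple of $w$ to a unit eigenvector for $a_1$ to obtain $v\perp z_i$. Then $v^TH_iv=2a_1-t<0$, which is impossible. Hence $W_0=0$.

Suppose $t\le2a_1$, so that $\dim W=k$, and assume $\dim W_0\ge2$. Let $\pi$ be the orthogonal projection onto $W_0$, and choose $i$ maximizing $\|\pi z_i\|$. Then $\pi z_i\ne0$, so $\sigma_i=-t$. Take $0\ne v\in W_0$ with $v\perp z_i$, and take $j$ with $z_j^Tv\ne0$. Since $v^TH_iv=0$, (3) shows that $z_j-z_i$ is a nonzero multiple of $v$. Then $\|\pi z_j\|>\|\pi z_i\|$, a contradiction. □

The second proposition starts from the example of [3,8], in which two mirror-image atoms are collapsed. Such a pair can normally separate by turning through an extra dimension. We let each follower block one of those dimensions.

**Proposition 2.2** *Let $\ell\ge2$, $M\ge\max\{7,\ell+1\}$ and $\ell\le k\le N+\ell-1$. There is a molecule whose landmarks affinely span $\mathbb R^\ell$ and for which (1) has a nonglobal local minimizer.*

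*Proof* Choose $w_3,\dots,w_M\in\mathbb R^{\ell-2}$ with $\sum w_j=0$ and $\sum w_jw_j^T\succeq5I$; these coordinates are absent if $\ell=2$. For $R\ge2$ put $c=\sqrt{1-R^{-2}}$ and

$$p_1=(c,0,1/R),\quad p_2=(-c,0,1/R),\quad p_j=(0,w_j,0)\ \ (3\le j\le M),\quad p_i=(0,0,R)\ \ (i>M).$$

In $\mathbb R^{\ell-1}$ put $x_1=x_2=(1,0)$ and $x_j=(0,w_j)$, and let $X$ have these rows. Let $n=k-\ell+1\le N$. In $\mathbb R^{\ell-1}\times\mathbb R^n$ define

$$z_j=(x_j,0)\quad(j\le M),\qquad z_i=(x_1,h_i)\quad(i>M),$$

where each $h_i$ is $cR$ times a coordinate vector and every coordinate vector is used. The only nonzero residual is $r_{12}=-4c^2$, so $E(Z)>0$. We show that $Z$ is a local minimizer when $R$ is large.

Let $Z'$ be close to $Z$, with landmarks $(x_j',\xi_j)$ and followers $(y_i',h_i')$. Let $X'$ and $\Xi$ have rows $x_j'$ and $\xi_j$. A rigid motion close to the identity takes the least-squares affine $(\ell-1)$-plane of the landmarks to $\mathbb R^{\ell-1}\times\{0\}$. So we may assume

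$$\Xi^T\mathbf 1=0,\qquad \Xi^TX'=0. \tag{5}$$

After a further small motion of $\mathbb R^{\ell-1}$, the matrix $V=X'-X$ is orthogonal to the infinitesimal rigid motions of $X$. Below, $\kappa$ and the $C_i$ are positive constants independent of $R$, although the neighborhood of $Z$ may depend on $R$.

Let $E_L$ be the part of $E$ involving only landmarks. It is stationary at $X$ because $x_1=x_2$. With $b=v_1-v_2$ and $\bar v=(v_1+v_2)/2$, its form (2) at $X$ is

$$-4c^2\|b\|^2+\sum_{j\ge3}\big((x_1-x_j)^Tb\big)^2+4\sum_{j\ge3}\big((x_1-x_j)^T(\bar v-v_j)\big)^2+2\sum_{3\le i<j}\big((x_i-x_j)^T(v_i-v_j)\big)^2 .$$

The first two terms add up to at least $\|b\|^2$. The resulting lower bound does not depend on $R$. It vanishes only if $b=0$ and all distances are preserved to first order, that is, only on infinitesimal rigid motions. The coordinates $\Xi$ change each residual of $E_L$ by $O(\|\Xi\|^2)$. Hence

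$$E_L(Z')\ge E(Z)+\kappa\|V\|^2-C_1\|\Xi\|^2. \tag{6}$$

Let $r_i'\in\mathbb R^M$ be the residual vector of follower $i$ at $Z'$. We have $\|p_j\|=\|x_j\|$ and $p_i^Tp_j=x_1^Tx_j$ for $j\le M$. So, modulo $\mathbf 1$ and the columns of $X'$,

$$r_i'\equiv\left(\|x_j'\|^2-\|x_j\|^2+\|\xi_j\|^2\right)_{j\le M}-2Vx_1-2\Xi h_i'.$$

By (5), $2\|\Xi h_i'\|\le\|r_i'\|+C_2(\|V\|+\|\Xi\|)$. Since $\sum h_i'h_i'^T\succeq(R^2/4)I$, squaring and summing gives

$$R^2\|\Xi\|^2\le C_3\Big(\sum_{i>M}\|r_i'\|^2+\|V\|^2+\|\Xi\|^2\Big).$$

For large $R$ this implies $C_1\|\Xi\|^2\le\sum\|r_i'\|^2+\kappa\|V\|^2$. With (6) we obtain $E(Z')\ge E(Z)$. □

To apply Proposition 2.1 to an incomplete graph, we let the spurious point itself supply the missing distances.

**Theorem 2.1** *Let the data be exact for a molecule in $\mathbb R^\ell$, and let the graph contain a clique of $\omega$ vertices. If $k\ge K-\omega+\ell+1$, then $E$ is benign.*

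*Proof* Let $Z$ be spurious. Add every missing edge, with $\delta_{ij}=\|z_i-z_j\|^2$. This leaves $S$ unchanged and can only increase (2). By Remark 1(i) and Proposition 2.1, $Q$ is positive definite on a $k$-dimensional subspace of $\mathbf 1^\perp$.

If $\phi\perp\mathbf 1$ is supported on the clique, then $Q(\phi)=2\|P^T\phi\|^2$. So $Q$ vanishes on a subspace of $\mathbf 1^\perp$ of codimension at most $K-\omega+\ell$. Hence $k\le K-\omega+\ell$. □

If $r$ edges are missing, we can take $\omega\ge K-r$. For problem (1) the bound is exact.

**Theorem 2.2** *Let $k\ge\ell\ge2$ and $\max\{7,\ell+1\}\le M<K$. For problem (1) the following are equivalent:*

(a) *$E$ is benign for every molecule in $\mathbb R^\ell$;*

(b) *every local minimizer is global, for every molecule whose landmarks affinely span $\mathbb R^\ell$;*

(c) *$k\ge K-M+\ell$.*

*Proof* Clearly (a) implies (b), and (b) implies (c) by Proposition 2.2. The landmarks and one follower form a clique, so (c) implies (a) by Theorem 2.1 with $\omega=M+1$. □

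### 2.3 Molecules in general position

From now on we consider only problem (1). We write $\mathcal A\subset\mathbb R^M$ for the span of $\mathbf 1$ and the columns of $Z_L$. The next result shows that, when landmarks are few, the worst case is exceptional.

**Theorem 2.3** *Let $\ell\ge2$, and assume that no affine hyperplane of $\mathbb R^\ell$ contains more than $\ell$ followers. If $k\ge M+\ell-1$, then $E$ is benign.*

*Proof* Let $Z$ be spurious and let $i$ be a follower. Since $k>M$, some unit vector $v$ is orthogonal to all $z_i-z_j$ with $j\le M$. Thus $\sigma_i=v^TH_iv\ge0$. If $\sigma_i>0$, then $z_i=\sum_jr_{ij}z_j/\sigma_i$ lies in the affine hull of the landmarks. If $\sigma_i=0$, then $r_{ij}=0$ for all $j$, by (3).

Suppose that the columns of $P_L$ lie in $\mathcal A$. Subtracting an affine image of $Z$ from $P$ gives a matrix $P'$ whose landmark rows vanish. Then

$$-E=\langle S,P'P'^T\rangle=\sum_{i>M}\sigma_i\|p_i'\|^2\ge0,$$

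which is false. So there is $\psi\perp\mathcal A$ with $P_L^T\psi\ne0$. In particular, the affine hull of $z_1,\dots,z_M$ has dimension at most $M-2$.

A follower with $\sigma_i=0$ satisfies

$$0=\sum_j\psi_jr_{ij}=\sum_j\psi_j\left(\|z_j\|^2-\|p_j\|^2\right)+2p_i^TP_L^T\psi .$$

This places $p_i$ on a fixed hyperplane, so there are at most $\ell$ such followers. Therefore $Z$ spans at most $M-2+\ell<k$ dimensions, contrary to Remark 1(ii). □

## 3 Spurious minimizers for open sets of molecules

We now show that, for $\ell\ge3$, the smaller of the two bounds in Sect. 2 is nearly attained on open sets.

A *trap* is a spurious point at which the kernel of the Hessian consists only of infinitesimal rigid motions. A *slice* at an affinely spanning $Z$ is an affine subspace through $Z$ that is complementary to these motions.

By the invariance of $E$, such a point with $E>0$ is a trap exactly when the restriction of $E$ to a slice has zero gradient and positive definite Hessian there. So a trap is a strict local minimizer up to rigid motions. By the implicit function theorem, it persists and moves analytically when the molecule is perturbed.

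### 3.1 Adding one dimension

In this subsection the molecule lies in $\mathbb R^3$ and its landmarks lie in $\mathbb R^2\times\{0\}$. Consider a trap with $\sigma_i>0$ for all followers, and let $r_i\in\mathbb R^M$ be the residual vector of follower $i$. With $S_{LL}$ the landmark block of $S$, define

$$\Omega=S_{LL}-\sum_{i>M}\frac{r_ir_i^T}{\sigma_i},\qquad u=\left(\|z_j\|^2-\|p_j\|^2\right)_{j\le M}.$$

Since $\Omega$ is a Schur complement of $S$, we have $\Omega\mathcal A=0$ and $\phi^TS\phi\ge\phi_L^T\Omega\phi_L$. We say that such a trap has *depth* $n$ if

$$\left(u^T\Omega^{a+b+1}u\right)_{0\le a,b<n}\succ0. \tag{7}$$

Depth $0$ requires only that $\sigma_i>0$ for all followers.

The next proposition exchanges one unit of depth for one dimension. In the limit, the exchange is the conjugation step familiar from the conjugate gradient method [4].

**Proposition 3.1** *Let $Z$ be a trap of depth $n$ in $\mathbb R^k$, and let $\mu\ge1$. For small $\varepsilon>0$, the molecule obtained by adding $\mu$ followers at $(0,0,1/\varepsilon)$ has a trap in $\mathbb R^{k+1}$. If $\mu=1$ and $n\ge1$, this trap has depth $n-1$.*

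*Proof* First treat the new followers as one atom whose terms have weight $\mu$, and fix it at $(0,1/\varepsilon)\in\mathbb R^k\times\mathbb R$. Place the landmarks at $(z_j',\varepsilon\xi_j)$ and the old followers at $(z_i',\zeta_i)$, with $Z'$ in a slice at $Z$. The new residuals are

$$r_j=\|z_j'\|^2-\|p_j\|^2-2\xi_j+\varepsilon^2\xi_j^2 . \tag{8}$$

So the potential is a polynomial in $(Z',\xi,\zeta,\varepsilon)$. At $\varepsilon=0$ it equals

$$E(Z')+2\sum_{i>M}\sigma_i(Z')\zeta_i^2+O(\|\zeta\|^4)+\mu\|u(Z')-2\xi\|^2 .$$

This function is stationary at $(Z,u/2,0)$, with positive definite Hessian. That minimizer persists for small $\varepsilon$.

We check that these configurations form a slice. Their codimension is $(k+1)(k+2)/2$, as required. An infinitesimal rigid motion fixing the new atom has the form

$$(x,\zeta)\mapsto\left(Bx+(1-\varepsilon\zeta)b,\ \varepsilon b^Tx\right),\qquad B^T=-B.$$

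On the old atoms, its first component tends to $Bz_i+b$ as $\varepsilon\to0$. For small $\varepsilon$ it is therefore tangent to the old slice only if $B=0$ and $b=0$. So the weighted potential has a trap.

The potential with $\mu$ separate followers is the average of $\mu$ copies of the weighted one. A vector in the kernel of its Hessian is an infinitesimal rigid motion in each copy. These motions coincide, because they agree on the old atoms, which span at least a hyperplane. This proves the first claim.

Now let $\mu=1$ and $n\ge1$. The old followers still have $\sigma_i>0$. Let $\widehat\Omega$ be the Schur complement formed from the old edges at the new trap, so that $\widehat\Omega\to\Omega$ as $\varepsilon\to0$. Eliminating $\zeta$ from the stationarity equations for the last coordinate gives

$$\varepsilon^2(\widehat\Omega\xi)_j=r_j(1-\varepsilon^2\xi_j). \tag{9}$$

Hence $g=r/\varepsilon^2$ tends to $\Omega u/2$. Summing (9) over $j$ shows that the new follower has $\sigma=\varepsilon^4g^T\xi$. This is positive, because $g^T\xi\to u^T\Omega u/4>0$. The new Schur complement is

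$$\Omega_+=\widehat\Omega+\operatorname{diag}(r)-\frac{gg^T}{g^T\xi}\ \longrightarrow\ \widetilde\Omega=\Omega-\frac{\Omega uu^T\Omega}{u^T\Omega u}.$$

By (8), the new vector $u$ is $\varepsilon^2g+2\xi$. Moreover $\Omega_+\xi=0$, since $\varepsilon\xi$ is a coordinate of the landmarks. By continuity, it suffices to prove (7), with order $n-1$, for the pair $(\widetilde\Omega,\Omega u)$.

Let $v$ be a nontrivial combination of the vectors $\widetilde\Omega^a\Omega u$ with $0\le a\le n-2$. Each of them equals $\Omega^{a+1}u$ plus a combination of $\Omega u,\dots,\Omega^au$. So $v$ is a nontrivial combination of $\Omega u,\dots,\Omega^{n-1}u$, and (7) gives

$$v^T\widetilde\Omega v=\min_{c\in\mathbb R}\,(v-cu)^T\Omega(v-cu)>0.\qquad\square$$

### 3.2 The threshold for almost every molecule

To iterate Proposition 3.1 we need a trap of large depth with few followers. Complete graphs cannot supply one, because with exact data they have $S\preceq0$ at every stationary point (see [9, Lemma 4.2], where $S$ has the opposite sign). The following result is proved in Appendix A.

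**Proposition 3.2** *There are integers $\nu$ and $M_0$ such that, for every $M\ge M_0$, some planar molecule with $M$ landmarks and $2\nu$ followers has a trap of depth $M-4$ in $\mathbb R^2$.*

Let $k_{\rm ae}$ be the least integer $k_0\ge\ell$ such that, for every $k\ge k_0$, $E$ is benign for Lebesgue-almost every molecule in $\mathbb R^\ell$.

**Theorem 3.1** *There is an absolute constant $C$ with the following property. If $\ell\ge3$, $M\ge C$ and $\ell\le k<\min\{M,K-M-C\}$, then (1) has a trap in $\mathbb R^k$ for a nonempty open set of molecules in $\mathbb R^\ell$. Consequently, for $\ell\ge3$ and $C\le M<K$,*

$$\min\{M,\ K-M-C\}\ \le\ k_{\rm ae}\ \le\ \min\{M+\ell-1,\ K-M+\ell\}.$$

*Proof* Take $C=\max\{M_0,2\nu\}$. Start from Proposition 3.2 and apply Proposition 3.1 with $\mu=1$ a total of $k-3$ times. This is possible because $k-3\le M-4$, and it gives a trap of depth $M-k-1\ge0$ in $\mathbb R^{k-1}$.

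Apply Proposition 3.1 once more, with $\mu=N-2\nu-(k-3)\ge1$. The result is a trap in $\mathbb R^k$ for a molecule with $K$ atoms in $\mathbb R^3\subset\mathbb R^\ell$. It persists for all nearby molecules in $\mathbb R^\ell$.

The upper bound on $k_{\rm ae}$ follows from Theorems 2.1 and 2.3. □

## 4 Final remarks

For planar molecules with $M=\lceil0.6K\rceil\ge7$, the threshold of Theorem 2.2 is $\lfloor0.4K\rfloor+2$. For the sizes $K=38$, $60$ and $114$ used in [6], it is $17$, $26$ and $47$. The success of local search in those experiments is therefore not guaranteed by the pattern of known distances, even though that pattern determines the molecule whenever the landmarks span the plane.

In three dimensions, the lifting needed for almost every molecule is not monotone in the amount of data. It is bounded when either the number of landmarks or the number of followers is bounded, and it is $K/2+O(1)$ when half the atoms are landmarks.

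Two points remain open. First, the molecules of Proposition 2.2 are special and in general have coincident atoms, and we have not proved Theorem 3.1 for $\ell=2$. Second, we have not estimated the constant $C$ or the basins of the traps, so our results do not say how often a randomly started method fails.

## A Proof of Proposition 3.2

We choose, in this order, a small weight $\eta$, a large integer $\nu$, any sufficiently large $m=M-3$, and a small displacement $\tau$. Throughout, $e=(1,0)^T$.

### A.1 A problem on the circle

Let $\theta=(\frac\pi4,-\frac\pi4,-\frac\pi2,\frac\pi{12},-\frac\pi{12})$ and $w=(1,1,\eta,24,24)$. Define

$$F(\alpha_1,\dots,\alpha_5)=\sum_{i<j,\ (i,j)\ne(4,5)}w_iw_j\left(\cos(\alpha_i-\alpha_j)-\cos(\theta_i-\theta_j)\right)^2 .$$

This function is unchanged when its argument is replaced by $(-\alpha_2,-\alpha_1,\pi-\alpha_3,-\alpha_5,-\alpha_4)$. So a point $(\alpha,-\alpha,\frac\pi2,\beta,-\beta)$ is stationary as soon as it is stationary in $(\alpha,\beta)$.

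Put $\alpha=\frac\pi4+a$ and $\beta=\frac\pi{12}+b$. Up to terms depending only on $\eta$ and terms of third order in $(a,b,\eta)$,

$$F=4a^2+12(a-b)^2+36(a+b)^2+\eta(4a+48b).$$

Hence there is a stationary point with $a=\eta/4+O(\eta^2)$ and $b=-5\eta/8+O(\eta^2)$. At this point $F>0$.

With $\alpha_1$ held fixed, the Hessian block of $(\alpha_2,\alpha_4,\alpha_5)$ has a positive definite limit as $\eta\to0$. The mixed derivatives involving $\alpha_3$ are $O(\eta)$, and

$$\frac{\partial^2F}{\partial\alpha_3^2}=\eta\sum_{i\ne3}w_i\left(2\cos^2\theta_i-4\sin^2\theta_i\right)+O(\eta^2),$$

where the sum exceeds $70$. So this Hessian is positive definite for small $\eta>0$.

Put $\rho=\cos\frac\pi4/\cos\alpha$ and $\rho'=\cos\frac\pi{12}/\cos\beta$. To first order, $\rho=1+\eta/4$ and $\rho'=1-\frac58\eta\tan\frac\pi{12}$. Since $\tan\frac\pi{12}<\frac25$, we can fix $\eta$ so small that also

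$$\rho'<1<\rho,\qquad\rho\rho'>1. \tag{10}$$

### A.2 A trap with positive stresses

Put landmarks at $\sqrt{w_j}(\cos\theta_j,\sin\theta_j)$ for $j=1,2,3$, and a *cluster* of $m$ landmarks at the origin. Put $\nu$ followers at each of the two points $\sqrt{24/\nu}\,(\cos\frac\pi{12},\pm\sin\frac\pi{12})$. Atoms outside the cluster are called *outer*. We use the slice in which the cluster has centroid $0$ and $z_1$ has polar angle $\alpha$.

First keep the whole cluster at $0$. Describe each outer atom by its angle and by $s_i=\|z_i\|^2-\|p_i\|^2$. Then $E=m\|s\|^2+E_0$, where $E_0$ does not depend on $m$. At $s=0$, $E_0$ is the average of $\nu$ copies of $4F$, one for each pair of followers. So A.1 gives a configuration $Z^0$ that is a nondegenerate minimizer in the angles.

The stationarity equations are $\partial_{\rm angles}E_0=0$ and $2s+m^{-1}\partial_sE_0=0$. By the implicit function theorem, for large $m$ they have a solution $Z$ whose outer atoms tend to those of $Z^0$. Its Hessian in these variables is positive definite for large $m$.

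An outer atom satisfies $\sigma_iz_i=\sum_jr_{ij}z_j$, and the cluster contributes nothing to the right side. So $\sigma_i$ has a limit as $m\to\infty$. At $Z^0$ we have $r_{ij}=2(p_i^Tp_j-z_i^Tz_j)$ on edges, which shows that this limit does not depend on $\nu$. For a follower, the first coordinate of the equation gives

$$\sigma_i\to4(\rho\rho'-1)\cos^2\alpha>0 .$$

Let $\sigma_0$ be the common value of $\sigma_j$ on the cluster. Then, as $m\to\infty$,

$$m\sigma_0=\sum_{i\text{ outer}}\sigma_i-2\sum_{i<j\text{ outer}}r_{ij}\ \longrightarrow\ 8\nu(\rho\rho'-1)\cos^2\alpha+O(\sqrt\nu). \tag{11}$$

For large $\nu$ this limit is positive. So $\sigma_0>0$ for large $m$, and $\sigma_0\to0$.

The remaining directions of the slice are the displacements of the cluster with zero sum. By permutation symmetry, the gradient vanishes on them and the Hessian does not couple them to the other directions. On them, (2) equals $\sum_jv_j^T(\sigma_0I+2Z^TZ)v_j$, which is positive definite. Thus $Z$ is a trap.

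### A.3 Two nonzero coefficients

Define

$$v=2(\sigma_0I+2Z^TZ)^{-1}Z^TPe,\qquad\gamma=2\,\mathbf 1^T(Pe-Zv).$$

At $Z^0$ the matrices $Z^TZ$ and $Z^TP$ are diagonal. Hence $v\to\lambda e$ as $m\to\infty$, where

$$\lambda=\frac{\rho\cos^2\alpha+24\rho'\cos^2\beta}{\cos^2\alpha+24\cos^2\beta}\in(\rho',\rho),$$

and

$$\gamma\to4(\rho-\lambda)\cos\alpha+4\sqrt{24\nu}\,(\rho'-\lambda)\cos\beta .$$

Fix $\nu$ so large that this limit is negative and the limit in (11) is positive. Then $\gamma\ne0$ for large $m$.

Let $U\subset\mathbb R^M$ consist of the zero-sum vectors supported on the cluster. Since $\dim U=M-4$ and $\dim\mathcal A=3$, there is an orthogonal decomposition $\mathbb R^M=U\oplus\mathcal A\oplus\mathbb R\psi$. The matrix $\Omega$ equals $\sigma_0I$ on $U$ and vanishes on $\mathcal A$, so $\psi$ is an eigenvector. Because $\langle\Omega,P_LP_L^T\rangle\le-E<0$, its eigenvalue is negative and $P_L^T\psi\ne0$.

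The points $q\in\mathbb R^2$ with $\psi^T(u+2P_Lq)=0$ therefore form a line. For these points, $u+2P_Lq$ lies in $\mathcal A$ and vanishes on the cluster. So

$$u+2P_Lq=2Z_Ly(q),$$

where $y$ is an affine function on the line.

A direction $(\dot q,\dot y)$ along the line solves $p_j^T\dot q=z_j^T\dot y$ for $j=1,2,3$. At $Z^0$ the solutions are exactly the multiples of $(e,\rho e)$. Hence the slope of $e^Tq-v^Ty(q)$ along the line tends to $1-\rho\lambda$, which is negative by (10). For every large $m$ we can thus fix $q_0$ on the line with

$$\gamma'=2\left(e^Tq_0-v^Ty(q_0)\right)\ne0 .$$

### A.4 Splitting the cluster

Choose $t\in U$ with distinct entries on the cluster, and move the cluster atoms of the molecule to $p_j=\tau t_je$. The trap moves analytically in the slice, and the followers keep $\sigma_i>0$.

At $\tau=0$ the velocity of the trap is $t_jv$ on the cluster and $0$ elsewhere. Indeed, this velocity solves the linearized stationarity equations at outer atoms because $\sum t_j=0$, and at cluster atoms by the definition of $v$. It follows that $\dot\sigma_j=\gamma t_j$ on the cluster. The residuals within the cluster are $O(\tau^2)$.

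For small $\tau$, the matrix $\Omega(\tau)$ has kernel $\mathcal A(\tau)$, one negative eigenvalue with analytic eigenvector $\psi(\tau)$, and $m-1$ positive eigenvalues. Let the columns of $B(\tau)$ be an analytic orthonormal basis of its positive spectral subspace, so that $B_0=B(0)$ spans $U$. At $\tau=0$ we have $\Omega B_0=\sigma_0B_0$, and $B_0^Tr_i=0$ for every follower. Therefore

$$B^T\Omega B=\sigma_0I+\tau\gamma B_0^T\operatorname{diag}(t)B_0+O(\tau^2). \tag{12}$$

Choose an analytic $q(\tau)$ with $q(0)=q_0$ and $\psi^T(u+2P_Lq)=0$, and translate the molecule by $-q(\tau)$. This changes neither the trap nor $\Omega$. The new vector $u$ is orthogonal to $\psi(\tau)$. Modulo $\mathcal A(\tau)$, and in terms of the untranslated quantities, it equals

$$\tilde u=u(\tau)+2P_L(\tau)q(\tau)-2Z_L(\tau)y(q_0).$$

We have $\tilde u(0)=0$, and the component of $\tilde u'(0)$ in $U$ is $\gamma't$. So

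$$B^T\tilde u=\tau\gamma'B_0^Tt+O(\tau^2). \tag{13}$$

The vector $t$ is cyclic for the compression of $\operatorname{diag}(t)$ to $U$. Indeed, $t$ and its next $m-2$ iterates are the values at the $m$ distinct points $t_j$ of monic polynomials of degrees $1,\dots,m-1$, and so they are linearly independent.

Cyclicity is an open condition, and it is unaffected by nonzero scalings or by adding a multiple of $I$. By (12) and (13), $B^T\tilde u$ is therefore cyclic for the positive definite matrix $B^T\Omega B$ when $\tau\ne0$ is small. Since $u$ has no component along $\psi(\tau)$, (7) holds with $n=m-1=M-4$. □
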